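# A Short Proof of the Necessary and Sufficient Condition for Stability of LMS

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo, Ljung, and Wang proved that the LMS algorithm is $L_p$-exponentially stable for all small step-sizes if and only if its regressors are persistently exciting in the mean. Their regressors consist of a bounded deterministic signal plus the output of a uniformly stable, possibly time-varying and noncausal, linear filter. The filter is driven by $\phi$-mixing noise that obeys a joint square-exponential moment bound. This paper gives a short, self-contained proof of their theorem under the same assumptions. The noise is truncated once, before any matrices are multiplied, and a deterministic inequality turns the truncation error into a scalar factor. Mixing is then needed only for one variance estimate on bounded variables. The proof also gives an explicit decay rate, with the admissible step-sizes depending on the moment order.**

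***Index Terms*—Exponential stability, LMS algorithm, persistent excitation, products of random matrices, truncation.**

## I. INTRODUCTION

### A. The Contribution

Given regressors $\phi_k\in\mathbb R^d$, observations $y_k$, and a step-size $\mu>0$, the least mean squares (LMS) algorithm updates its estimate by

$$x_{k+1}=x_k+\mu\phi_k(y_k-\phi_k^\tau x_k).$$

Initial errors, measurement noise, and parameter drift all propagate through the transition matrices

$$\Phi(t,k)=(I-\mu\phi_t\phi_t^\tau)\cdots(I-\mu\phi_{k+1}\phi_{k+1}^\tau),\qquad \Phi(k,k)=I. \tag{1}$$

The algorithm is called *$L_p$-exponentially stable* if there are constants $M>0$, $\mu^*>0$, and $\beta\in(0,1)$ such that

$$\big[E\|\Phi(t,k)\|^p\big]^{1/p}\le M(1-\mu\beta)^{t-k},\qquad \forall t\ge k\ge0,\quad\forall\mu\in(0,\mu^*). \tag{2}$$

Guo, Ljung, and Wang [8, Th. 2] characterized this property when $\{\phi_k\}$ is obtained by stable filtering of $\phi$-mixing noise with Gaussian-type tails (Conditions A1)–A3) below). For every $p\ge1$, property (2) holds if and only if there are an integer $h>0$ and a constant $\delta>0$ with

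$$\sum_{i=k+1}^{k+h}E[\phi_i\phi_i^\tau]\ge\delta I,\qquad\forall k\ge0. \tag{3}$$

The difficulty is that $\{\phi_k\}$ need not be bounded or mixing. We remove both obstacles with a single splitting, $\phi_k\phi_k^\tau=H_k+R_k$. Here $H_k$ is bounded and depends on finitely many noise samples. Sufficiency of (3) then follows from three observations.

- *The remainder is small.* Sums of $\|R_k\|$ have small exponential moments (Lemma 1). This step uses no mixing.
- *The remainder factors out.* Over a short block, it costs only the scalar factor $\exp(2\mu\sum\|R_k\|)$ (Lemma 2). This step is deterministic.
- *The bounded part averages.* Block sums of $H_k$ are close to their means, conditionally on the past (Lemma 3). This step is a variance computation.

Necessity follows from a telescoping identity. Only elementary tools, such as the Hölder and Jensen inequalities, are used without proof.

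### B. Earlier Work

For bounded $\phi$-mixing regressors, the equivalence of (2) and (3) is due to Guo [6]. Guo and Ljung [7] obtained stability for filtered independent noise whose tails are lighter than Gaussian. The theorem of [8] reaches the Gaussian case. Markovian signals are treated under different hypotheses by Priouret and Veretennikov [11] and by Durmus *et al.* [4]. The recent paper [10] analyzes a normalized algorithm with momentum, whose coefficients are bounded. We know of no proof of [8, Th. 2] in its full generality other than the original.

That proof goes through a general averaging theorem [8, Th. 1], which in turn continues the proof of [7, Lemma 5.2]. It uses six further lemmas, together with [7, Th. 3.1 and Lemma 6.2], [6, Ths. 2.1 and 2.2], and a covariance inequality from [9]. Its blocks are products of unbounded matrices. Their higher order terms therefore need a separate exponential estimate. Their first-order terms are truncated block by block, for each pair of filter lags, and then handled by a product inequality for mixing sequences.

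Truncating first shortens the argument. The higher order terms of the bounded part become trivial, and every term containing a remainder is covered by Lemma 2. The averaging theorem, the product inequality, and the stability theory of the averaged equation are no longer needed.

Several ingredients are borrowed.

- Expanding the product over blocks and conditioning on the past are standard; see [6], [7], and [4].
- Lemma 1 uses two devices from [8]. One is to multiply out a product in order to bound the large values [8, Lemma 5], credited there to Guo [5]. The other is the Hölder inequality weighted by the filter coefficients [8, Lemmas 4 and 6].
- Lemma 3 is a conditional version, for bounded variables, of the computation in [8, Lemma 1].
- Approximating a function of a mixing sequence by a function of a finite window is classical [1, Sec. 21]. Measuring the error by exponential moments is in the spirit of exponentially good approximations [3, Sec. 4.2].

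What we add is the joint truncation of lag and amplitude ahead of the block expansion, the separation of its error by Lemma 2, and a direct argument for necessity.

## II. THE MAIN RESULT

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|X\|_p=(E\|X\|^p)^{1/p}$. The superscript $\tau$ denotes transposition, $\mathbf 1\{\cdot\}$ an indicator, and $|J|$ the size of a finite set $J$. We set $F_k=\phi_k\phi_k^\tau$. The $\sigma$-algebra generated by $\{\varepsilon_k,\ i\le k\le j\}$ is $\mathcal F_i^j$.

### B. The Main Result

The following are the hypotheses of [8, Th. 2].

**A1)** The regressors are given by

$$\phi_k=\sum_{j=-\infty}^{\infty}A(k,j)\varepsilon_{k-j}+\xi_k,\qquad\sum_{j=-\infty}^{\infty}\sup_k\|A(k,j)\|<\infty,$$

where the matrices $A(k,j)$ are deterministic and $\{\xi_k\}$ is a bounded deterministic sequence.

**A2)** The random vectors $\{\varepsilon_k\}$ are $\phi$-mixing. That is, there are numbers $\rho(n)\in[0,1]$ with $\rho(n)\to0$ such that

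$$|P(B\mid A)-P(B)|\le\rho(n)$$

for all $k$, all $n\ge0$, all $A\in\mathcal F_{-\infty}^k$ with $P(A)>0$, and all $B\in\mathcal F_{k+n}^{\infty}$.

**A3)** There are positive constants $\alpha_0,M_0,K$ such that, for every finite set $J$ of integers,

$$E\exp\Big(\alpha_0\sum_{k\in J}\|\varepsilon_k\|^2\Big)\le M_0e^{K|J|}.$$

**Theorem 1:** Assume A1)–A3). For every $p\ge1$, property (2) holds if and only if (3) holds for some $h$ and $\delta$. More precisely, the following are true.

a) *Necessity.* If $\sup_{k\ge0}E\|\Phi(k+h,k)\|<1$ for one $\mu>0$ and one integer $h>0$, then (3) holds with this $h$ and some $\delta>0$.

b) *Sufficiency.* If (3) holds, then for every $p\ge1$ and every $\beta\in(0,\delta/h)$ there is $\mu^*>0$ such that

$$\|\Phi(t,k)\|_p\le2(1-\mu\beta)^{t-k},\qquad\forall t\ge k\ge0,\quad\forall\mu\in(0,\mu^*).$$

The proof is given in Section III.

*Remark 1:* Parts a) and b) imply the equivalence, which is [8, Th. 2]. If (2) holds, fix $\mu<\min(\mu^*,1)$, choose $h$ with $M(1-\mu\beta)^h<1$, and apply a). If (3) holds, apply b) with $\beta<\min(1,\delta/h)$.

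*Remark 2:* In b), only $\mu^*$ depends on $p$. The limit $\delta/h$ cannot be raised in general, as the scalar example $\phi_k\equiv1$, $h=\delta=1$ shows.

*Remark 3:* Conditions A2) and A3) hold when the $\varepsilon_k$ are independent and $\sup_kE\exp(\alpha_0\|\varepsilon_k\|^2)<\infty$. This includes independent Gaussian vectors with bounded means and covariances, as in [8, Corollary 1].

## III. PROOF OF THEOREM 1

We first normalize the model. Append the constant coordinate $1$ to $\varepsilon_k$, the column $\xi_k$ to $A(k,0)$, and a zero column to every other $A(k,j)$. This absorbs $\xi_k$ into the filter. Next, multiply the noise by a constant and divide the filter by the same constant. These changes preserve $\phi_k$ and A2), and they alter only the constants in A3). Writing $z_k=\|\varepsilon_k\|^2$, we may thus assume that

$$\phi_k=\sum_jA(k,j)\varepsilon_{k-j},\qquad\|A(k,j)\|\le a_j,\qquad a_j>0,\qquad\sum_ja_j=1,$$

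and that, for some positive $\alpha$ and $C$ and every finite $J$,

$$E\exp\Big(\alpha\sum_{k\in J}z_k\Big)\le C^{|J|}. \tag{4}$$

In particular, the series for $\phi_k$ converges absolutely almost surely. By the Minkowski inequality, $\sup_k\|\phi_k\|_q<\infty$ for every $q\ge1$.

### A. Three Lemmas

For an integer $L\ge1$, discard the distant lags and the large samples:

$$\psi_k=\sum_{|j|\le L}A(k,j)\varepsilon_{k-j}\mathbf 1\{z_{k-j}\le L\},\qquad H_k=\psi_k\psi_k^\tau,\qquad R_k=F_k-H_k.$$

Then $\|H_k\|\le L$, and $H_k$ is a function of $\varepsilon_{k-L},\dots,\varepsilon_{k+L}$.

**Lemma 1:** For any $\eta>0$, one can choose $L$ so that $E\|R_k\|\le\eta$ for all $k$ and

$$E\exp\Big(\theta\sum_{k\in J}\|R_k\|\Big)\le e^{\theta\eta|J|} \tag{5}$$

for every finite $J$ and every $\theta\in[0,\alpha/4]$.

*Proof:* Put $\ell_{ij}=L$ if $|i|,|j|\le L$, and $\ell_{ij}=0$ otherwise. Let $g_{ij}(z)=z\mathbf 1\{z\ge\ell_{ij}\}$.

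Expand $F_k$ as a double sum over the lags $i,j$. The $(i,j)$ term has norm at most $a_ia_j\max(z_{k-i},z_{k-j})$. It remains in $R_k$ only if this maximum is at least $\ell_{ij}$. By symmetry in $i$ and $j$,

$$\|R_k\|\le\sum_{i,j}a_ia_j\big[g_{ij}(z_{k-i})+g_{ij}(z_{k-j})\big]=2\sum_{i,j}a_ia_j\,g_{ij}(z_{k-j}).$$

With $c_{ij}=e^{-\alpha\ell_{ij}/2}$, we have $e^{\alpha g_{ij}(z)/2}\le1+c_{ij}e^{\alpha z}$. Take the product over $k\in J$, multiply it out, and apply (4) to each term:

$$E\exp\Big(\frac\alpha2\sum_{k\in J}g_{ij}(z_{k-j})\Big)\le\sum_{J'\subset J}(Cc_{ij})^{|J'|}=(1+Cc_{ij})^{|J|}\le e^{Cc_{ij}|J|}.$$

The weights $a_ia_j$ sum to one. The Hölder inequality, extended to countably many factors by monotone convergence, therefore gives

$$E\exp\Big(\frac\alpha4\sum_{k\in J}\|R_k\|\Big)\le\exp\Big(C|J|\sum_{i,j}a_ia_jc_{ij}\Big).$$

Since $c_{ij}\le1$ and each $c_{ij}\to0$ as $L\to\infty$, we can choose $L$ with $C\sum a_ia_jc_{ij}\le\alpha\eta/4$. This is (5) for $\theta=\alpha/4$. The Jensen inequality gives (5) for smaller $\theta$, and also $E\|R_k\|\le\eta$. $\square$

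The next lemma holds on every sample path. It uses only $F_k=H_k+R_k$ and $\|H_k\|\le L$.

**Lemma 2:** Let $n\ge0$ and $u=\mu nL\le1/4$. With all sums taken over $s<k\le s+n$,

$$\|\Phi(s+n,s)\|\le\Big(\Big\|I-\mu\sum H_k\Big\|+u^2\Big)\exp\Big(2\mu\sum\|R_k\|\Big).$$

*Proof:* Let $Y$ be the first factor on the right, and let $v=\mu\sum\|R_k\|$. Multiply out $\prod(I-\mu H_k-\mu R_k)$. Each term is bounded in norm by the corresponding term of

$$\prod(1+\mu L+\mu\|R_k\|)\le e^{u+v}.$$

The terms making up $I-\mu\sum H_k$ correspond to $1+u$. Since $e^u-1-u\le u^2$,

$$\|\Phi(s+n,s)\|\le\Big\|I-\mu\sum H_k\Big\|+e^{u+v}-1-u\le Y+e^u(e^v-1).$$

Now $Y\ge1-u\ge3/4$, so $e^u\le3/2\le2Y$. The right side is thus at most $Y(2e^v-1)\le Ye^{2v}$. $\square$

Let $\mathcal G_k=\mathcal F_{-\infty}^{k+L}$, so that $H_k$ is $\mathcal G_k$-measurable. For a block length $T$, set

$$S_s=\sum_{k=s+1}^{s+T}(H_k-EH_k).$$

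**Lemma 3:** Fix $L$ and $\eta>0$. If $T$ is large enough, then $E[\|S_s\|\mid\mathcal G_s]\le\eta T$ almost surely for all $s$.

*Proof:* Let $X$ be $\mathcal F_{k+n}^\infty$-measurable with $|X|\le L$. Write $X=-L+\int_{-L}^L\mathbf 1\{X>x\}\,dx$. Then A2) gives $|E[X\mid A]-EX|\le2L\rho(n)$ for every $A\in\mathcal F_{-\infty}^k$ of positive probability. Hence $|E[X\mid\mathcal F_{-\infty}^k]-EX|\le2L\rho(n)$ almost surely.

Let $w_k$ be the entry of $H_k-EH_k$ in a fixed position, and set $\rho(n)=1$ for $n<0$. Since $H_k$ is $\mathcal F_{k-L}^\infty$-measurable,

$$|w_k|\le2L,\qquad|E[w_k\mid\mathcal G_l]|\le2L\rho(k-l-2L).$$

For $s<l\le k$, conditioning first on $\mathcal G_l$ gives

$$|E[w_lw_k\mid\mathcal G_s]|\le4L^2\rho(k-l-2L).$$

Bound $\|S_s\|^2$ by the sum of the squares of its $d^2$ entries. We obtain

$$E[\|S_s\|^2\mid\mathcal G_s]\le8d^2L^2T\sum_{n=0}^{T-1}\rho(n-2L).$$

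The right side does not depend on $s$, and it is $o(T^2)$ because $\rho(n)\to0$. The Jensen inequality completes the proof. $\square$

### B. Proof of Theorem 1

*Necessity:* Let $\gamma=\sup_{k\ge0}E\|\Phi(k+h,k)\|<1$. Summing the identity $\Phi(t,j)-\Phi(t,j-1)=\mu\Phi(t,j)F_j$ over $j$ gives

$$I-\Phi(k+h,k)=\mu\sum_{j=k+1}^{k+h}\Phi(k+h,j)\phi_j\phi_j^\tau.$$

Apply both sides to a deterministic unit vector $x$, and take norms and expectations. By the Schwarz inequality,

$$(1-\gamma)^2\le\mu^2D\sum_{j=k+1}^{k+h}E(\phi_j^\tau x)^2,\qquad D=\sup_{k\ge0}\sum_{j=k+1}^{k+h}E\|\Phi(k+h,j)\phi_j\|^2.$$

The constant $D$ is finite, because

$$\|\Phi(k+h,j)\phi_j\|\le\|\phi_j\|\prod_{i=k+1}^{k+h}(1+\mu\|\phi_i\|^2)$$

and each moment of $\phi_i$ is bounded uniformly in $i$. Thus (3) holds with $\delta=(1-\gamma)^2/(\mu^2D)$.

*Sufficiency:* Put $\lambda=\delta/h$ and $\eta=(\lambda-\beta)/6$. Choose $L$ by Lemma 1. Then choose $T$ by Lemma 3, taking it to be a multiple of $h$. From now on, let

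$$\mu T(L+\eta)\le1/4,\qquad4p\mu\le\alpha/4. \tag{6}$$

We shall reduce $\mu$ twice more, each time independently of the time indices.

Consider first one block. For $s\ge0$, define

$$Y_s=\Big\|I-\mu\sum_{i=s+1}^{s+T}H_i\Big\|+(\mu TL)^2,\qquad G_s=\sum_{i=s+1}^{s+T}EF_i.$$

The matrix $G_s$ is symmetric. By (3) and Lemma 1, $\lambda TI\le G_s\le(L+\eta)TI$. Hence $\|I-\mu G_s\|\le1-\mu\lambda T$. Over the block we have $\sum H_i=G_s-\sum ER_i+S_s$, so Lemmas 1 and 3 give

$$E[Y_s\mid\mathcal G_s]\le1-\mu(\lambda-2\eta)T+(\mu TL)^2.$$

Moreover, $|Y_s-1|\le2\mu TL\le1/2$ on every sample path. By Taylor's formula,

$$Y_s^{2p}\le1+2p(Y_s-1)+O(\mu^2),$$

where the constant is deterministic and depends only on $p$, $T$, and $L$. For all small $\mu$, therefore,

$$E[Y_s^{2p}\mid\mathcal G_s]\le1-2p\mu(\lambda-2\eta)T+O(\mu^2)\le e^{-2p\mu(\lambda-3\eta)T}. \tag{7}$$

Now write $t-k=NT+r$ with $0\le r<T$. Apply Lemma 2 to the $N$ full blocks and to the final block of length $r$. For the final block, the first factor in Lemma 2 is at most $1+u+u^2\le3/2$. Thus

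$$\|\Phi(t,k)\|\le\frac32\Big(\prod_{n=0}^{N-1}Y_{k+nT}\Big)\exp\Big(2\mu\sum_{i=k+1}^t\|R_i\|\Big). \tag{8}$$

Each $Y_s$ is $\mathcal G_{s+T}$-measurable. Successive conditioning with (7) shows that the product in (8) has $L_{2p}$-norm at most $e^{-\mu(\lambda-3\eta)NT}$. By (5) with $\theta=4p\mu$, the exponential in (8) has $L_{2p}$-norm at most $e^{2\mu\eta(t-k)}$. The Schwarz inequality now yields

$$\|\Phi(t,k)\|_p\le\frac32\,e^{\mu\lambda T}e^{-\mu(\lambda-5\eta)(t-k)}\le2e^{-\mu(\beta+\eta)(t-k)}.$$

The last step uses $\mu\lambda T\le\mu(L+\eta)T\le1/4$ and $\frac32e^{1/4}<2$. Finally, $e^{-\mu(\beta+\eta)}\le1-\mu\beta$ for all small $\mu$. This proves b), and with it the theorem. $\square$

## IV. CONCLUDING REMARKS

We have reproved the stability theorem of [8] under its original hypotheses A1)–A3). Three points summarize the argument.

1) The assumptions act separately. In the sufficiency proof, filter stability and the moment bound control the truncation error, mixing averages the bounded part, and excitation supplies the contraction. The parameters are fixed once, in the order $\eta$, $L$, $T$, $\mu$.

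2) Under (3), every rate $\beta<\delta/h$ is attained with $M=2$, provided $\mu$ is below a threshold that depends on $p$, $\beta$, and the signal. Conversely, a uniform contraction in mean norm at a single step-size already forces (3), and this direction uses no mixing.

3) The tracking results in [8, Sec. III] take the stability theorem as an input, so the present proof can replace the original there. The auxiliary averaging theorem for general random matrices [8, Th. 1] is bypassed, and we do not reprove it.
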